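# The optimal conversion of uniform deviation bounds into mixture proportion estimators

Claude

*Autonomous unpublished manuscript*

## Abstract

Reeve and Kabán (2019) showed that a uniform deviation bound for a function class yields a mixture proportion estimator which converges at the same rate. We show that this rate can be beaten, and we determine the best possible conversion for bounded classes. Our estimator replaces each function by a pointwise minorant. Its error is governed by the deviation at a smaller sample size, which it adapts to automatically. In particular, when the irreducibility condition holds exactly, every Glivenko-Cantelli class gives the rate $n^{-1/2}$, however slowly its deviations decay. The bound loses no logarithmic factors. For every regular rate of uniform convergence we prove a lower bound of the same form, differing only in a universal constant.

**Keywords:** Mixture proportion estimation, uniform deviation, minimax rates, selector processes.

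## 1. Introduction and background

In mixture proportion estimation (MPE), Borel probability measures $F,G,H$ on a topological space $\mathcal X$ are related by
$$F=(1-\kappa)\cdot G+\kappa\cdot H,$$
and the weight $\kappa\in[0,1]$ must be recovered from two independent samples
$$X_0^1,\dots,X_0^{n_0}\overset{\text{i.i.d.}}{\sim}H;\qquad X_1^1,\dots,X_1^{n_1}\overset{\text{i.i.d.}}{\sim}F.$$
Throughout, $n\doteq\min\{n_0,n_1\}$, and $\hat Q_m$ is the empirical measure of $m$ independent draws from $Q$.

Blanchard et al. (2010) identified $\kappa$ by requiring that $G$ contain no positive multiple of $H$, and gave a consistent estimator. Scott (2015) obtained a rate when some set in a VC class is charged by $H$ but not by $G$. Reeve and Kabán (2019) extended this to arbitrary function classes, under the following condition.

**Irreducibility condition 1** *Let $\Omega$ be a class of non-negative Borel functions, $\mu\in[0,1]$ and $\nu\in(0,1]$. The pair $(G,H)$ is $(\mu,\nu)$-irreducible over $\Omega$ if some $\omega_*\in\Omega$, called a witness, has $\int\omega_*dG\le\mu$ and $\int\omega_*dH\ge\nu$.*

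**Theorem 1 (Reeve and Kabán (2019, Theorem 2))** *Let $(\Omega_q)_{q\in\mathbb N}$ be disjoint classes of non-negative Borel functions. Assume that for $Q\in\{F,H\}$ and all $q,m$, the supremum over $\Omega_q$ of $|\int\omega\, d(\hat Q_m-Q)|$ exceeds a known number $\epsilon_*(q,m)$ with probability less than $\delta_q/2$. Put*
$$\hat\kappa_{\rm GBLS}\doteq\min\left\{\inf_{q}\inf_{\omega\in\Omega_q}\frac{\int\omega\, d\hat F_{n_1}+\epsilon_*(q,n_1)}{\big(\int\omega\, d\hat H_{n_0}-\epsilon_*(q,n_0)\big)_+},\,1\right\}.$$
*If $(G,H)$ is $(\mu,\nu)$-irreducible over $\Omega_{q_*}$, then with probability at least $1-\sum_q\delta_q$,*
$$\kappa\le\hat\kappa_{\rm GBLS}\le\kappa+\frac\mu\nu+\Big(1+\frac\mu\nu\Big)\cdot\frac8\nu\cdot\max\{\epsilon_*(q_*,n_0),\epsilon_*(q_*,n_1)\}.$$

Their statement also allows the search to be confined to a random subclass that is likely to contain a witness. That hypothesis implies condition 1.

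Other guarantees concern particular classes or different assumptions. Ramaswamy et al. (2016) obtain the rate $n^{-1/2}$ for balls in a reproducing kernel Hilbert space. Garg et al. (2021) obtain it for the level sets of a fixed classifier, with the sharper bias $(1-\kappa)\mu/\nu$. In both cases the uniform deviation is itself of order $n^{-1/2}$. The related work of Inouzhe (2026) bounds total variation using kernel witnesses, while Zhu et al. (2023) and Hirose et al. (2026) replace irreducibility by other identifying assumptions. For general classes, Theorem 1 is the strongest published guarantee that we know of.

Theorem 1 suggests that slow uniform convergence entails slow estimation of $\kappa$. It does not, because condition 1 is one-sided. Decreasing a witness never increases its integral against $G$. We may therefore approximate the class from below quite coarsely, and pay for the approximation only through $\nu$.

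Section 2 turns this observation into an estimator whose error is at most
$$\min_{1\le m\le n}\frac{(1-\kappa)\mu+C\sqrt{m/n}\cdot\epsilon(m)}{(\nu-C\epsilon(m))_+},$$
where $\epsilon(m)$ is the uniform deviation at sample size $m$ and $C$ is universal. Theorem 1 corresponds to the single choice $m=n$. Section 3 gives a geometric example in which the rate improves by a power of $n$. Section 4 shows that the formula is optimal apart from the value of $C$.

## 2. Minorised Blanchard-Lee-Scott estimators

From now on $(\Omega_q)_q$ is a finite or infinite sequence of non-empty classes of Borel functions with values in $[0,1]$. All three applications of Theorem 1 in Reeve and Kabán (2019) are of this kind. We make the customary measurability assumptions. They are automatic for countable classes, and pointwise separable classes reduce to countable ones by dominated convergence.

Fix $\delta_q\in(0,1)$ and write $L_q\doteq\log(5/\delta_q)$. Inequalities between vectors are coordinatewise, and a positive number divided by zero is $+\infty$.

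**Definition 1 (Deviation profile)** *For a class $\Omega$ and $m\in\mathbb N$ let*
$$\mathcal E(\Omega,m)\doteq\max_{Q\in\{F,H\}}\mathbb E\sup_{\omega\in\Omega}\Big|\int\omega\,d(\hat Q_m-Q)\Big|,\qquad \epsilon_q(m)\doteq\mathcal E(\Omega_q,m)+\sqrt{L_q/m}.$$
*For any $\psi:\mathbb N\to(0,\infty)$ let*
$$\Psi_n(\psi;\mu,\nu)\doteq\min_{m\in[n]}\frac{\mu+\sqrt{m/n}\cdot\psi(m)}{(\nu-\psi(m))_+}.$$

For finite $W\subset\mathbb R^n$ write $\mathfrak R(W)\doteq\mathbb E\max_{w\in W}\langle\sigma,w\rangle$, with $\sigma$ uniform on $\{-1,1\}^n$. The estimator is built in three steps.

1. Draw independent fair bits $Y_1,\dots,Y_n$ and set $Z_i\doteq X^i_{Y_i}$. Form the finite sets
$$T_q\doteq\big\{\big(\lfloor n\,\omega(Z_i)\rfloor/n\big)_{i\in[n]}:\omega\in\Omega_q\big\}.$$

2. For each $q$ and each $k\in\mathbb N$, choose a map $w_{q,k}:T_q\to\mathbb R^n$ which minimises $\max_{t\in T_q}\|t-w(t)\|_1$ subject to
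$$0\le w(t)\le t\ \text{ for all }t\in T_q,\qquad\mathfrak R(w(T_q))\le k\sqrt n.$$
The feasible set is compact and contains $w=0$. Ties are broken by a rule depending only on $T_q$ and $k$. Let $W_{q,k}\doteq w_{q,k}(T_q)$.

3. With $s_q\doteq\sqrt{nL_q/2}$ and $\tau_{q,k}\doteq2k\sqrt n+s_q$, return
$$\hat\kappa_{\rm MBLS}\doteq\min\left\{\inf_{q,k}\ \min_{w\in W_{q,k}}\frac{\sum_iY_iw_i+\tau_{q,k}}{\big(\sum_i(1-Y_i)w_i-\tau_{q,k}\big)_+},\,1\right\}.$$

The construction requires no deviation bound and no knowledge of $\mu$, $\nu$ or $q_*$.

**Theorem 2 (Minorised Blanchard-Lee-Scott estimators)** *There is a universal constant $C\geq1$ with the following property. If $(G,H)$ is $(\mu,\nu)$-irreducible over $\Omega_{q_*}$, then with probability at least $1-\sum_q\delta_q$,*
$$\kappa\le\hat\kappa_{\rm MBLS}\le\kappa+\Psi_n\big(C\epsilon_{q_*};(1-\kappa)\mu,\nu\big).$$
*The first inequality holds with this probability for all $G$ and $H$.*

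To compare this with Theorem 1, put $\beta\doteq(1-\kappa)\mu/\nu$. For each $m\in[n]$ with $\epsilon_{q_*}(m)\le\nu/(2C)$, Theorem 2 gives
$$\hat\kappa_{\rm MBLS}\le\kappa+\beta+\Big(\sqrt{\frac mn}+\beta\Big)\cdot\frac{2C}{\nu}\cdot\epsilon_{q_*}(m).\tag{1}$$
For $m=n$ the restriction on $\epsilon_{q_*}(m)$ can be dropped, since $\hat\kappa_{\rm MBLS}\le1$.

By McDiarmid's inequality, a uniform deviation falls $m^{-1/2}$ or more below its mean with probability at most $e^{-2}<1/2$. Hence every $\epsilon_*$ allowed in Theorem 1 satisfies $\mathcal E(\Omega_q,m)\le\epsilon_*(q,m)+m^{-1/2}$. So $m=n$ recovers Theorem 1, up to the constant and an addition to $\epsilon_*$ of order $\sqrt{L_q/n}$. A term of this order is already part of every $\epsilon_*$ used by Reeve and Kabán. Smaller values of $m$ give the following.

**Corollary 3 (to Theorem 2)** *On the event of Theorem 2 the following hold.*

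*(a) If $m_*\in\mathbb N$ satisfies $\epsilon_{q_*}(m_*)\le\nu/(2C)$, then $\hat\kappa_{\rm MBLS}\le\kappa+2\beta+\sqrt{m_*/n}$.*

*(b) If $\epsilon_{q_*}(m)\le Am^{-a}$ for all $m$, where $0<a\le1/2$, then for a constant $C_a$ depending only on $a$,*
$$\hat\kappa_{\rm MBLS}\le\kappa+\beta+C_a\left(\Big(\frac A\nu\Big)^{\frac1{2a}}n^{-1/2}+\frac A\nu\,\beta^{1-2a}\,n^{-a}\right).$$

**Proof** Part (a) is trivial if $m_*>n$, and follows from (1) otherwise.

For (b) we may assume $\beta\le1$. Note that $A\geq1$, and take $m_*=\lceil(2CA/\nu)^{1/a}\rceil$. If $n\beta^2\le m_*$, part (a) bounds the error by $\beta+2\sqrt{m_*/n}$. Otherwise $m=\lceil n\beta^2\rceil$ lies between $m_*$ and $n$ and satisfies $m\le2n\beta^2$. Then (1) bounds the error by $\beta+5C(A/\nu)\beta^{1-2a}n^{-a}$. ∎

When $\mu=0$, part (a) gives the rate $n^{-1/2}$ as soon as $\mathcal E(\Omega_{q_*},m)\to0$, at any speed. In the setting of (b), the stochastic term in Theorem 1 is of order $(A/\nu)n^{-a}$ however small $\mu$ may be.

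### 2.1. Proof of Theorem 2

Let $p\in(0,1/2]$, and let $\xi_1,\dots,\xi_n$ be independent Bernoulli variables with mean $p$. For finite $T\subset\mathbb R^n$ put
$$S_p(T)\doteq\mathbb E_\xi\max_{t\in T}\Big|\sum_i(\xi_i-p)t_i\Big|.$$
The proof rests on two lemmas. The first supplies the minorants and is proved in Appendix A.

**Lemma 4** *There is a universal constant $C_0$ such that every finite non-empty $T\subset[0,\infty)^n$ admits a map $w:T\to\mathbb R^n$ with $0\le w(t)\le t$ for all $t$, and*
$$\max_{t\in T}\|t-w(t)\|_1\le\frac{C_0S_p(T)}p,\qquad\mathfrak R(w(T))\le\frac{C_0S_p(T)}{\sqrt p}.$$

**Lemma 5** *Let $m\in[n]$ and $p=m/(2n)$. With probability at least $1-\delta_q/5$ we have $S_p(T_q)\le5m\,\epsilon_q(m)$.*

**Proof** Let $\bar S\doteq\mathbb E_\xi\sup_{\omega\in\Omega_q}|\sum_i(\xi_i-p)\omega(Z_i)|$. Since $\mathbb E|\xi_i-p|\le2p\le1$ and rounding moves each coordinate by at most $1/n$, we have $S_p(T_q)\le\bar S+1$.

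Write $Q_0=H$, $Q_1=F$ and $c_i(\omega)\doteq\omega(Z_i)-\int\omega\,dQ_{Y_i}$. Replacing $\omega(Z_i)$ by $c_i(\omega)$ changes $\mathbb E\bar S$ by at most
$$\sum_{y\in\{0,1\}}\mathbb E\Big|\sum_{i:Y_i=y}(\xi_i-p)\Big|\le2\sqrt{np}=\sqrt{2m}.$$

Let $r_y(j)\doteq\mathbb E\sup_\omega|j\int\omega\,d((\hat Q_y)_j-Q_y)|$, with $r_y(0)=0$. This function is subadditive, and it is non-decreasing by Jensen's inequality. Thus $r_y(j)\le(j+m)\mathcal E(\Omega_q,m)$.

Let $B_y$ count the indices with $\xi_i=1$ and $Y_i=y$, so that $\mathbb E(B_0+B_1)=m/2$. Applying Jensen's inequality to $p\sum_ic_i=\mathbb E_\xi\sum_i\xi_ic_i$, and then conditioning on $\xi$ and $Y$, we obtain
$$\mathbb E\sup_\omega\Big|\sum_i(\xi_i-p)c_i(\omega)\Big|\le2\,\mathbb E\sup_\omega\Big|\sum_i\xi_ic_i(\omega)\Big|\le2\sum_y\mathbb E\,r_y(B_y)\le5m\,\mathcal E(\Omega_q,m).$$

Finally, changing one $Z_i$ changes $\bar S$ by at most $2p$. By McDiarmid's inequality, $\bar S\le\mathbb E\bar S+\sqrt{mL_q}$ with probability at least $1-e^{-L_q}$. The lemma follows because $1+\sqrt{2m}+\sqrt{mL_q}\le5\sqrt{mL_q}$. ∎

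**Proof [Proof of Theorem 2]** The pairs $(Z_i,Y_i)$ are i.i.d. Given $Z=(Z_i)_i$, the sets $W_{q,k}$ are fixed and the $Y_i$ are independent, with
$$\eta_i\doteq\mathbb P[Y_i=0\mid Z]=\frac{dH}{d(F+H)}(Z_i).$$
For $w\in[0,1]^n$ define
$$h(w)\doteq\sum_i\eta_iw_i,\qquad f(w)\doteq\sum_i(1-\eta_i)w_i,\qquad g(w)\doteq f(w)-\kappa h(w).$$
Since $F\ge\kappa H$, the coefficients $1-\eta_i-\kappa\eta_i$ of $g$ lie in $[0,1]$ almost surely. Hence $g$ is non-negative and non-decreasing. Setting $\Xi(w)\doteq\sum_i(1-\eta_i-Y_i)w_i$, we have
$$\sum_iY_iw_i=f(w)-\Xi(w),\qquad\sum_i(1-Y_i)w_i=h(w)+\Xi(w).\tag{2}$$

*The lower bound.* Condition on $Z$. Symmetrisation and contraction give
$$\mathbb E\Big[\max_{w\in W_{q,k}}\Xi(w)\,\Big|\, Z\Big]\le\mathfrak R(W_{q,k})\le k\sqrt n.$$
By McDiarmid's inequality, this maximum exceeds $\tau_{q,k}$ with probability at most $e^{-2k^2-L_q}$. So, outside an event of probability at most $\sum_q\delta_q/5$, we have $\Xi(w)\le\tau_{q,k}$ for all $q$, $k$ and $w\in W_{q,k}$. By (2), every finite ratio in the definition of $\hat\kappa_{\rm MBLS}$ is then at least $f(w)/h(w)\ge\kappa$.

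*The upper bound.* Take $C=64C_0+18$ and write $q=q_*$. Let $m$ attain the minimum defining $\Psi_n$, which is a deterministic choice. Put
$$\epsilon=\epsilon_q(m),\qquad p=\frac m{2n},\qquad k=\lceil8C_0\sqrt m\,\epsilon\rceil.$$
We may assume $C\epsilon<\nu$, as otherwise the bound is infinite. Since $\sqrt m\,\epsilon\ge\sqrt{L_q}\ge1$, we have
$$s_q\le\sqrt{mn}\,\epsilon,\qquad \theta\doteq s_q+\tau_{q,k}\le(16C_0+4)\sqrt{mn}\,\epsilon.\tag{3}$$

Let $z_*=(\omega_*(Z_i))_i$, let $t_*\in T_q$ be its rounding, and let $w_*=w_{q,k}(t_*)$. Each of the following four inequalities fails with probability at most $\delta_q/5$:
$$S_p(T_q)\le5m\epsilon,\qquad h(z_*)\ge\frac{n\nu}2-s_q,\qquad g(z_*)\le\frac{n(1-\kappa)\mu}2+s_q,\qquad\Xi(w_*)\ge-s_q.$$
The first is Lemma 5. The next two follow from Hoeffding's inequality, as $\mathbb Eh(z_*)=\frac n2\int\omega_*dH$ and $\mathbb Eg(z_*)=\frac n2(1-\kappa)\int\omega_*dG$. The last is Hoeffding's inequality given $Z$. Assume that all four hold.

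The map given by Lemma 4 has $\mathfrak R(w(T_q))\le5\sqrt2\,C_0\sqrt{mn}\,\epsilon\le k\sqrt n$, so it is feasible in step 2. Therefore $\|t_*-w_*\|_1\le10C_0n\epsilon$. Also $\|z_*-t_*\|_1\le1\le n\epsilon$. Together with (3), this gives
$$h(w_*)-\theta\ge h(z_*)-(10C_0+1)n\epsilon-\theta\ge\frac n2(\nu-C\epsilon)>0.$$

There is no corresponding loss in $g$, because $w_*\le z_*$:
$$g(w_*)+2\theta\le g(z_*)+2\theta\le\frac n2\Big((1-\kappa)\mu+C\sqrt{m/n}\,\epsilon\Big).$$

By (2), we conclude that
$$\hat\kappa_{\rm MBLS}\le\frac{f(w_*)+\theta}{h(w_*)-\theta}=\kappa+\frac{g(w_*)+(1+\kappa)\theta}{h(w_*)-\theta}\le\kappa+\frac{(1-\kappa)\mu+C\sqrt{m/n}\,\epsilon}{\nu-C\epsilon}.$$
The total failure probability is at most $\sum_q\delta_q/5+4\delta_{q_*}/5\le\sum_q\delta_q$. ∎

## 3. Example: MPE with a margin in $\ell_r$

Reeve and Kabán (2019) studied the following condition in Euclidean spaces and in metric spaces of finite covering dimension.

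**Irreducibility condition 2** *The pair $(G,H)$ is $(\mu,\nu)$-irreducible with margin $\lambda\in(0,1]$ if, for some $y\in\mathcal X$ and $\rho>0$, the open balls about $y$ satisfy $G(B(y,\rho+\lambda))\le\mu$ and $H(B(y,\rho))\ge\nu$.*

Let $\mathcal X$ be the closed unit ball of the sequence space $\ell_r$, where $r\ge4$ is an even integer. This space has infinite covering dimension. In this section $C_r$ denotes constants depending only on $r$. Let $\Phi(z)\doteq\min\{1,(1-z)_+\}$ and
$$\Omega_q\doteq\Big\{x\mapsto\Phi\big(q^r(\|x-y\|_r^r-\rho^r)\big):y\in\mathcal X,\ \rho\in[0,3]\Big\}.$$

**Lemma 6** *For all $F,H$ we have $\mathcal E(\Omega_q,m)\le C_rq^rm^{-1/r}$. Conversely, for each $m$ there is a distribution under which the uniform deviation of $\Omega_q$ is always at least $m^{-1/r}/2$.*

**Proof** By symmetrisation and contraction, it suffices to show that for any $x_1,\dots,x_m\in\mathcal X$,
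$$\mathbb E\sup_{y,\rho}\Big|\sum_i\sigma_i(\|x_i-y\|_r^r-\rho^r)\Big|\le C_rm^{1-1/r}.$$
With powers taken coordinatewise,
$$\|x-y\|_r^r=\|x\|_r^r+\|y\|_r^r+\sum_{j=1}^{r-1}\binom rj\langle x^j,(-y)^{r-j}\rangle.$$
The terms $\|x_i\|_r^r$, $\|y\|_r^r$ and $\rho^r$ contribute at most $C_r\sqrt m$. For $1\le j<r$, the vector $x_i^j$ lies in the unit ball of $\ell_{r/j}$, and $(-y)^{r-j}$ lies in the unit ball of its dual. The space $\ell_{r/j}$ has type $\min\{2,r/j\}$ (Ledoux and Talagrand, 1991, Chapter 9). Thus
$$\mathbb E\Big\|\sum_i\sigma_ix_i^j\Big\|_{r/j}\le C_rm^{\max\{1/2,\,j/r\}}\le C_rm^{1-1/r}.$$

For the converse, take the uniform distribution on the first $2m$ basis vectors. Choose $I\subset[2m]$ of size $m$ containing all sampled indices, and set $y=m^{-1/r}\mathbb 1_I$ and $\rho^r=2-q^{-r}$. The resulting function vanishes on the basis vectors outside $I$. On those in $I$ it takes a common value of at least $m^{-1/r}$. ∎

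With these classes and a distribution-free deviation bound, Theorem 1 can therefore guarantee only the rate $n^{-1/r}$. Theorem 2 gives the parametric rate.

**Theorem 7** *Let $\delta\in(0,1)$ and $\delta_q=2^{-q}\delta$. Under condition 2, with probability at least $1-\delta$,*
$$\kappa\le\hat\kappa_{\rm MBLS}\le\kappa+\frac{2(1-\kappa)\mu}\nu+\frac{C_r}{\sqrt n}\left((\lambda^r\nu)^{-r/2}+\frac{\sqrt{\log(5/\delta)}}\nu\right).$$

**Proof** As $\mathcal X$ has diameter $2$, we may assume $\rho\le3$. Let $q_*=\lceil1/\lambda\rceil$. Since $(\rho+\lambda)^r-\rho^r\ge q_*^{-r}$, the member of $\Omega_{q_*}$ with parameters $(y,\rho)$ equals $1$ on $B(y,\rho)$ and vanishes outside $B(y,\rho+\lambda)$. It is therefore a witness. By Lemma 6, Corollary 3(a) applies with some $m_*\le C_r\big((\lambda^r\nu)^{-r}+\nu^{-2}\log(5/\delta)\big)$. ∎

## 4. Optimality of the conversion

Finally we show that no estimator extracts more from a deviation bound than Theorem 2 does. Call $\psi:\mathbb N\to(0,\infty)$ *regular* if $\psi(1)\ge1$, $\psi$ is non-increasing, and $\sqrt m\,\psi(m)$ is non-decreasing. Examples are $Am^{-a}$ with $A\ge1$ and $0<a\le1/2$, and $2/(2+\log m)$.

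**Theorem 8** *For every regular $\psi$ there are a compact metrisable space $\mathcal X$ and a class $\Omega$ of $[0,1]$-valued functions with the following properties.*

*(a) $\mathcal E(\Omega,m)\le2\psi(m)$ for all $m$ and all $F,H$.*

*(b) Let $n_0,n_1\in\mathbb N$, $\mu\in[0,1]$ and $\nu\in(0,1/4]$, and put*
$$b\doteq\min\big\{1/2,\ \Psi_n(\psi/16;\mu/2,\nu)\big\}.$$
*For every estimator $\hat\kappa$, possibly randomised, there are $\kappa\in\{1/2,1/2+b\}$ and a pair $(G,H)$, $(\mu,\nu)$-irreducible over $\Omega$, such that*
$$\mathbb P[\kappa\le\hat\kappa<\kappa+b]\le3/4.$$
*The same assertion holds for the event $|\hat\kappa-\kappa|<b/2$.*

For this class with $\delta_1=1/5$ we have $\epsilon_1\le4\psi$. For $\kappa\ge1/2$, Theorem 2 thus achieves the error $\Psi_n(4C\psi;\mu/2,\nu)$ with probability $4/5$. By Theorem 8, the same guarantee with $4C$ replaced by a constant below $1/16$ is impossible whenever $b<1/2$. This holds for every regular $\psi$, and for any imbalance between $n_0$ and $n_1$.

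**Proof** Let $I_1,I_2,\dots$ be disjoint sets with $|I_m|=3^m$ and union $I$. Let $\mathcal X$ consist of the cube $\{-1,1\}^I$ and two isolated points $y,z$. Extend each coordinate function $x_a$ by zero at $y$ and $z$. With $\gamma_m\doteq\min\{1,\psi(m)\}$, let $\Omega$ consist of the functions
$$\omega_{a,\alpha}(x)\doteq\gamma_m\mathbb 1\{x_a=1\}+\alpha\mathbb 1\{x=y\},\qquad m\in\mathbb N,\ a\in I_m,\ \alpha\in[0,1].$$

*Part (a).* Fix a distribution $Q$ and a sample size $k$. Put
$$D_a=|(\hat Q_k-Q)\{x_a=1\}|,\qquad D=\sup_m\max_{a\in I_m}\sqrt{k/m}\,D_a.$$
For $t\ge1$, Hoeffding's inequality gives $\mathbb P[D>t]\le2\sum_m3^me^{-2mt^2}\le11e^{-2t^2}$. Hence $\mathbb E\max\{1,D\}\le3/2$.

Let $a\in I_m$. By regularity, $\gamma_mD_a\le\psi(k)$ if $m\ge k$, and $\gamma_mD_a\le\psi(k)D$ if $m<k$. The point $y$ contributes at most $1/(2\sqrt k)\le\psi(k)/2$ in expectation. This proves (a).

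*Part (b).* We use Le Cam's method with a mixture alternative. Let $m=\lceil4nb^2\rceil\in[n]$ and $\alpha=2(\nu-\gamma_m/4)_+$. We first check that
$$b\alpha\le\mu.\tag{4}$$
If $\gamma_m=1$ then $\alpha=0$. Otherwise $\gamma_m=\psi(m)$ and $m\ge2$, so $\sqrt{m/n}\le\sqrt8\,b\le3b$. The definition of $b$ then gives $b(\nu-\gamma_m/16)\le\mu/2+3b\gamma_m/16$, which implies (4).

Let $U$ be the uniform product measure on the cube, and let $\Delta_y,\Delta_z$ be point masses. The null model is
$$\kappa=\tfrac12+b,\qquad H=H_0\doteq\tfrac12(U+\Delta_y),\qquad G=\Delta_z,$$
and we call its mixture $F_0$. For $a\in I_m$, the $a$-th alternative has $\kappa=1/2$ and
$$G_a\doteq b(1-x_a)U+b\Delta_y+(1-2b)\Delta_z,\qquad H_a\doteq\begin{cases}H_0&\text{if }n_1\le n_0,\\H_0+b\,x_aU&\text{if }n_1>n_0.\end{cases}$$
We have
$$\int\omega_{a,\alpha}\,dH_a\ge\int\omega_{a,\alpha}\,dH_0=\frac{\gamma_m}4+\frac\alpha2\ge\nu,\qquad\int\omega_{a,\alpha}\,dG_a=b\alpha\le\mu,\qquad\omega_{a,\alpha}(z)=0.$$
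So all these models are $(\mu,\nu)$-irreducible over $\Omega$.

Observe that $\frac12(G_a+H_0)=F_0-\frac b2x_aU$. Hence, in either case, the alternative changes the law of only one sample, and this sample has size $n$. Each of its observations has likelihood ratio $1+\vartheta x_a$ against the null, where $|\vartheta|\le2b$ and $\vartheta$ does not depend on $a$.

The functions $x_a$ are centred and orthogonal under both $F_0$ and $H_0$. The $\chi^2$-divergence of the uniform mixture of the alternatives from the null is therefore at most
$$3^{-m}(1+4b^2)^n\le(e/3)^m\le1.$$
Their total variation distance is thus at most $1/2$.

For either notion of success, the successful values of $\hat\kappa$ under the null and under the alternatives are disjoint. The success probability under the null and the average success probability under the alternatives therefore sum to at most $3/2$. One of them is at most $3/4$. ∎

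Our results concern statistical rates. Step 2 of the estimator is a linear program of exponential size. The constant $C$ produced by our proof is very large, although the estimator does not use it. Taking the minimum of $\hat\kappa_{\rm MBLS}$ and $\hat\kappa_{\rm GBLS}$ retains both guarantees, with the failure probabilities added. It remains open which classes admit minorants that can be computed efficiently.

## Appendix A. Proof of Lemma 4

Passing to smaller functions to obtain one-sided bounds is familiar from the small-ball method (Mendelson, 2015). Qualitative bracketing of universal Glivenko-Cantelli classes is due to van Handel (2013). For the quantitative statement needed here we start from the following theorem, which builds on Bednorz and Latała (2014) and Bednorz and Martynek (2022).

**Theorem 9 (Talagrand (2021, Theorem 11.12.1))** *There is a universal constant $C_1$ such that, for every $p\in(0,1/2]$ and finite $T\subset\mathbb R^n$, one can write each $t\in T$ as $a(t)+z(t)$ with*
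$$\mathfrak R(a(T))\le\frac{C_1S_p(T)}{\sqrt p},\qquad\mathbb E\max_{t\in T}\sum_i\xi_i|z_i(t)|\le C_1S_p(T).$$

The cited theorem bounds the functional $\gamma_2$ of $a(T)$ in the Euclidean metric. The form above follows by the generic chaining bound.

Theorem 9 does not order $a(t)$ and $t$, so we must still dominate the remainders $|z(t)|$ by a family with small Rademacher average. By duality, this leads us to non-negative random vectors $\Lambda$ which satisfy
$$\mathbb E\,e^{\langle u,\Lambda\rangle}\le\exp\Big(p\sum_i\big(u_i+u_i^2/2\big)\Big)\quad\text{for all }u\ge0.\tag{5}$$

**Lemma 10** *Let $\Lambda$ be a non-negative random vector of finite dimension which takes finitely many values and satisfies (5). Given $\Lambda$, let $N_i$ be independent Poisson variables with means $p+\Lambda_i$. Then the relative entropy of the unconditional law of $(N_i)_i$, with respect to independent Poisson variables of mean $p$, is at most $70\,\mathbb E\|\Lambda\|_1$.*

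We prove this in Appendix B. It yields a comparison inequality in the spirit of the subgaussian comparison theorem (see Song and Talagrand, 2026), but for positive selector processes. We split weights into geometric levels, as do Park and Pham (2024), and use a sequential coupling in the manner of Marton (1986).

**Lemma 11** *There is a universal constant $C_2$ such that the following holds. Let $\mathbf v$ be a random element of a finite set $V\subset[0,\infty)^n$. Let $\Lambda\in[0,2]^n$ be a function of $\mathbf v$ which satisfies (5). Then*
$$\mathbb E\langle\Lambda,\mathbf v\rangle\le C_2\,\mathbb E\max_{v\in V}\langle\xi,v\rangle.$$

**Proof** By scaling, assume $V\subset[0,1]^n$. Let $A_j(v)\doteq\{i:2^{-j}<v_i\le2^{1-j}\}$ for $j\in[J]$, where $J$ is large enough to cover all positive coordinates. Put
$$\Lambda_{ij}\doteq\Lambda_i\mathbb 1\{i\in A_j(\mathbf v)\},\qquad M_j\doteq\mathbb E\sum_i\Lambda_{ij},\qquad\Gamma\doteq\sum_j2^{-j}M_j.$$
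Then $\mathbb E\langle\Lambda,\mathbf v\rangle\le2\Gamma$. For an array $x=(x_{ij})$ let
$$\Theta(x)\doteq\max_{v\in V}\sum_j2^{-j}\sum_{i\in A_j(v)}x_{ij}.$$

*Step 1: an array correlated with $\mathbf v$.* Given $\mathbf v$, draw independent Poisson variables $N_{ij}$ with means $p+\Lambda_{ij}$, and set $\zeta_{ij}=\mathbb 1\{N_{ij}\ge1\}$. Since $1-e^{-x}\ge2x/5$ on $[0,2]$,
$$\mathbb E\sum_j2^{-j}\sum_{i\in A_j(\mathbf v)}\zeta_{ij}\ge\frac{2\Gamma}5.\tag{6}$$

*Step 2: comparison with an independent array.* Order the pairs $(i,j)$ first by $j$ and then by $i$. Let $\pi_{ij}$ be the conditional probability that $\zeta_{ij}=1$, given only the earlier entries of $\zeta$.

For $u\geq0$ we have $\sum_{i,l}u_{il}\Lambda_{il}\le\sum_i\Lambda_i\max_lu_{il}$. Hence each array $(\Lambda_{il})_{i\in[n],\,l\le j}$ satisfies (5). Lemma 10, data processing and the chain rule give
$$\sum_i\mathbb E\,\mathrm{kl}(\pi_{ij},1-e^{-p})\le70\sum_{l\le j}M_l,$$
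where $\mathrm{kl}\geq0$ is the binary relative entropy.

Let $K=e^{701}$. We have $\mathrm{kl}(\pi,1-e^{-p})\ge\pi\log(\pi/p)-\pi$, and this is at least $700\pi$ when $\pi>Kp$. So the array $\tilde\zeta_{ij}\doteq\zeta_{ij}\mathbb 1\{\pi_{ij}\le Kp\}$ satisfies
$$\sum_{i,j}2^{-j}\,\mathbb E(\zeta_{ij}-\tilde\zeta_{ij})=\sum_{i,j}2^{-j}\,\mathbb E\big[\pi_{ij}\mathbb 1\{\pi_{ij}>Kp\}\big]\le\frac1{10}\sum_j2^{-j}\sum_{l\le j}M_l\le\frac\Gamma5.$$
With (6), this gives $\mathbb E\Theta(\tilde\zeta)\ge\Gamma/5$.

The law of $\zeta$ can be generated sequentially as $\zeta_{ij}=\mathbb 1\{U_{ij}\le\pi_{ij}\}$, with independent uniform variables $U_{ij}$ on $[0,1]$. Then $\tilde\zeta_{ij}\le\zeta'_{ij}\doteq\mathbb 1\{U_{ij}\le Kp\}$. The $\zeta'_{ij}$ are independent with means at most $Kp$, and
$$\Gamma\le5\,\mathbb E\Theta(\zeta').$$

*Step 3: merging the levels.* For one $i$ at a time, replace all entries $(\zeta'_{ij})_j$ of row $i$ by $(2K+1)\xi_i$, where $\xi$ is independent of $\zeta'$. We claim that this does not decrease $\mathbb E\Theta$.

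Condition on the other rows. Let $c(v)$ be their contribution to the sum indexed by $v$, and let $c_*=\max_vc(v)$. Call $j$ *active* if some $v$ has $i\in A_j(v)$ and $c(v)>c_*-2^{-j}$. Before the replacement,
$$\Theta\le c_*+\sum_{j\text{ active}}2^{-j}\zeta'_{ij}.$$
After the replacement $\Theta\ge c_*$, so the claim is clear if no level is active.

Otherwise let $j_0$ be the smallest active level. The conditional expectation before the replacement is at most $c_*+2Kp\,2^{-j_0}$. After the replacement $\Theta\ge c_*+2K\,2^{-j_0}\xi_i$, whose expectation is this same number. The claim follows.

Once all rows are replaced, we have $\mathbb E\Theta(\zeta')\le(2K+1)\,\mathbb E\max_v\langle\xi,v\rangle$. The lemma holds with $C_2=10(2K+1)$. ∎

**Proof [Proof of Lemma 4]** Write $S=S_p(T)$. Take the decomposition in Theorem 9 and let $V=\{|z(t)|:t\in T\}$, with absolute values taken coordinatewise. For a family $u=(u_v)_{v\in V}$ with $u_v\ge v$, put
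$$\mathcal J(u)\doteq\mathbb E\max_{v\in V}\langle\sigma+\sqrt p\,\mathbf 1,u_v\rangle.$$
Then
$$\mathcal J(u)\ge\sqrt p\,\max_v\|u_v\|_1,\qquad\mathcal J(u)\ge\mathfrak R(\{u_v\}_{v\in V}).\tag{7}$$
In particular, $\mathcal J$ attains its infimum.

The value $\mathcal J(u)$ is the maximum of $\mathbb E\langle\sigma+\sqrt p\,\mathbf 1,u_{\mathbf v}\rangle$ over all conditional laws of $\mathbf v\in V$ given $\sigma$. This expression is bilinear, and the conditional laws form a compact convex set. The minimax theorem therefore gives
$$\min_u\mathcal J(u)=\sup_{\mathbf v}\ \inf_u\ p^{-1/2}\,\mathbb E\langle\Lambda,u_{\mathbf v}\rangle,\qquad\text{where }\Lambda\doteq p\mathbf 1+\sqrt p\,\mathbb E[\sigma\mid\mathbf v].$$

If a coordinate of $\Lambda$ is negative with positive probability, the inner infimum is $-\infty$. Otherwise $\Lambda\in[0,2]^n$, and the infimum equals $p^{-1/2}\mathbb E\langle\Lambda,\mathbf v\rangle$. In that case (5) holds, by Jensen's inequality and $\cosh x\le e^{x^2/2}$. Lemma 11 and Theorem 9 now show that the minimising family satisfies
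$$\mathcal J(u)\le C_1C_2S/\sqrt p.$$

Write $u(t)=u_{|z(t)|}$ and define $w(t)\doteq(a(t)-u(t))_+$. Since $a(t)-u(t)\le a(t)-|z(t)|\le t$ and $t\ge0$, we have $0\le w(t)\le t$. Moreover $t-w(t)\le z(t)+u(t)\le2u(t)$, so (7) gives
$$\|t-w(t)\|_1\le2C_1C_2S/p.$$
Finally, the contraction inequality and (7) give
$$\mathfrak R(w(T))\le\mathfrak R(a(T))+\mathfrak R(u(T))\le C_1(1+C_2)S/\sqrt p.$$
This proves the lemma with $C_0=2C_1C_2$. ∎

## Appendix B. Proof of Lemma 10

The derivative formula (8) below is a standard identity for the Poisson channel (see Atar and Weissman, 2012). The choice of a time at which the posterior changes little is the pinning idea of Montanari (2008) and Raghavendra and Tan (2012).

**Proof [Proof of Lemma 10]** Let $M=\mathbb E\|\Lambda\|_1$. Given $\Lambda$, let $N(t)=(N_i(t))_i$ be independent Poisson processes with rates $p+\Lambda_i$. With respect to independent Poisson variables of mean $pt$, the vector $N(t)$ has density
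$$R_t(x)\doteq\mathbb E\prod_i(1+\Lambda_i/p)^{x_i}e^{-t\Lambda_i}.$$
Let $D(t)\doteq\mathbb E\log R_t(N(t))$, so that $D(0)=0$. We must show that $D(1)\le70M$.

*Step 1: the derivative of $D$.* Let $\hat\Lambda(t)\doteq\mathbb E[\Lambda\mid N(t)]$. The counts $N(t)$ are sufficient for the path up to time $t$, so $\hat\Lambda$ is a bounded martingale. Writing $e_i$ for the $i$-th unit vector, at $x=N(t)$ we have
$$\frac{R_t(x+e_i)}{R_t(x)}=1+\frac{\hat\Lambda_i(t)}p,\qquad\partial_t\log R_t(x)=-\sum_i\hat\Lambda_i(t).$$
Since $\Lambda$ is bounded, $|\log R_t(x)|$ grows at most linearly in $x$, and we may differentiate $D$ term by term. This gives
$$D'(t)=\mathbb E\sum_i\phi(\hat\Lambda_i(t)),\qquad\phi(x)\doteq(p+x)\log(1+x/p)-x.\tag{8}$$
The function $\phi$ is convex and non-negative. Hence $D'$ is non-negative, non-decreasing and bounded.

*Step 2: information between disjoint time intervals.* Fix $s\ge0$ and $t\ge1$, and let $N'=N(s+t)-N(s)$. Against the product reference measure, the pair $(N(s),N')$ has density $R_{s+t}(x+x')$, with marginal densities $R_s(x)$ and $R_t(x')$. Its mutual information is therefore $D(s+t)-D(s)-D(t)$.

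For any fixed $u\ge0$, condition (5) and $t\geq1$ give
$$\log\mathbb E\prod_i(1+u_i)^{N_i'}=\log\mathbb E\,e^{t\sum_i(p+\Lambda_i)u_i}\le pt\sum_i\Big(2u_i+\frac{tu_i^2}2\Big)\le pt^2\sum_i\big((1+u_i)^2-1\big).$$

Now fix a value of $N(s)$ and choose $1+u_i=(1+\hat\Lambda_i(s)/(pt))^{1/2}$. The last bound becomes $t\sum_i\hat\Lambda_i(s)$. Apply the Donsker-Varadhan inequality to the conditional and unconditional laws of $N'$, with the test function $\sum_iN_i'\log(1+u_i)$. Averaging over $N(s)$ yields
$$D(s+t)-D(s)-D(t)\ge\frac t2\,\mathbb E\sum_i\big(p+\hat\Lambda_i(s)\big)\log\Big(1+\frac{\hat\Lambda_i(s)}{pt}\Big)-tM.$$

For $x\ge0$, the difference $\log(1+x/p)-\log(1+x/(pt))$ is at most $\min\{x/p,\log t\}$. Its product with $p+x$ is thus at most $x+x\log t$. Consequently $(p+x)\log(1+x/(pt))\ge\phi(x)-x\log t$, and
$$D(s+t)-D(s)-D(t)\ge t\Big(\tfrac12D'(s)-M\big(1+\tfrac12\log t\big)\Big).\tag{9}$$

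*Step 3: a contraction.* By monotonicity of $D'$, we have $D(s+t)-D(s)\le tD'(s+t)$ and $D(t)\ge\frac34tD'(t/4)$. So (9) implies
$$\tfrac34D'(t/4)\le\tfrac12D'(s+t)+\tfrac12\big(D'(s+t)-D'(s)\big)+M\big(1+\tfrac12\log t\big).$$
For some $s\in\{0,t,2t,3t\}$ we have $D'(s+t)-D'(s)\le D'(4t)/4$. With this choice,
$$D'(t/4)\le\tfrac56D'(4t)+\tfrac43M\big(1+\tfrac12\log t\big).$$

Apply this with $t=4\cdot16^k$ for $k=0,1,2,\dots$ and iterate. As $D'$ is bounded, the remainder tends to zero, and
$$D(1)\le D'(1)\le\frac{4M}3\sum_{k\ge0}\Big(\frac56\Big)^k(1+\log2+k\log4)\le\frac{4M}3(6\cdot1.7+30\cdot1.4)\le70M.$$
∎
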